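# A binomial proof of the central limit theorem for coincident events between two point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting the pairs of events that occur close together in time is a simple way of testing two point processes for dependence. Messager, Georgiou and Berthouze showed that, for independent Bernoulli sequences and a fixed lag $\delta$, this count is asymptotically normal with an explicit variance. Their proof combines a covariance calculation with the central limit theorem for strongly mixing sequences. We give a proof that needs neither. After sorting the time bins of one process by the number of nearby events of the other, we find that the count is a linear combination of $2\delta+2$ independent binomial variables, up to a negligible error. The limit law and its variance then follow from the de Moivre–Laplace theorem, for every fixed lag and all rates. The same representation gives the limit law when the rates are estimated from the data.

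## 1 Introduction

Links in a network of neurons or computers are often inferred by asking whether two nodes emit events at nearly the same time more often than chance would allow. Such an inference needs the distribution of the number of coincidences under independence. For two Bernoulli sequences observed over a long period, Messager, Georgiou and Berthouze [9, Theorem 2.2] proved that this distribution is asymptotically normal. The difficulty is that one event can take part in several coincidences, so the count is a sum of dependent terms.

The usual way to handle such a sum is through a general central limit theorem (CLT) for dependent variables. In [9], the count is approximated by a partial sum of a stationary sequence with a finite range of dependence. The autocovariances of that sequence are computed, and the CLT for strongly mixing sequences is invoked. The older theorem of Hoeffding and Robbins [7] would also suffice. Its proof cuts the sum into long blocks separated by gaps, shows that the gaps are negligible, and applies a CLT for independent variables to the blocks. Other routes use martingales [8] or Stein's method [3]. In each case the dependence is dealt with inside the general theorem, and the variance must still be evaluated separately.

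A different idea comes from the statistics of Markov chains. To study transition counts, Billingsley [2, Section 3] builds the chain from one independent sequence per state, and replaces the random number of terms used from each sequence by a deterministic one. Replacements of this kind go back to Doeblin [6] and Anscombe [1] and usually require a maximal inequality. The easier case, in which the number of terms is independent of the terms themselves, was studied by Robbins [10].

In this paper we borrow Billingsley's construction and observe that coincidence counts fall into the easier case. The resulting proof consists of one identity and one second-moment bound, and the only CLT it uses is that for the binomial distribution. Section 2.1 derives the identity, Section 2.2 proves the bound, and Section 2.3 deduces the theorem. Section 3, which is not needed for the proof, applies the identity to the Z-score with estimated rates.

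## 2 Methods

### 2.1 Construction of the model from stacks of coins

Fix an integer lag $\delta\ge 0$ and rates $p,q\in[0,1]$ (written $p_X,p_Y$ in [9]), and put
$$
d=2\delta+1,\qquad a=p(1-p),\qquad b=q(1-q).
$$
Let $X_1,\dots,X_T\sim\mathrm{Ber}(p)$ and $Y_1,\dots,Y_T\sim\mathrm{Ber}(q)$ be mutually independent, with sums $n_X$ and $n_Y$. The statistic of interest is the cardinality of
$$
S_{T,\delta}=\{(i,j)\in\{1,\dots,T\}^2:\ |i-j|\le\delta,\ X_i=Y_j=1\}.
$$
All limits are taken as $T\to\infty$. The constants in $O(\cdot)$ are deterministic and depend only on $\delta$.

Define the *weight* of bin $i$, and the number of bins of weight $v\in\{0,\dots,d\}$, by
$$
V_i=\sum_{1\le j\le T,\ |i-j|\le\delta}Y_j,\qquad N_v=\#\{1\le i\le T: V_i=v\}.
$$
Then $|S_{T,\delta}|=\sum_i X_iV_i$. Each $Y_j$ appears in exactly $d$ weights, except for at most $2\delta$ indices near the ends, where it appears in fewer. Hence
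$$
\sum_{v}vN_v=\sum_iV_i=d\,n_Y+O(1),\qquad\text{and so}\qquad \mathbb E|S_{T,\delta}|=pqd\,T+O(1). \tag{2.1}
$$

We generate the two sequences as follows. First draw $Y$. Independently of $Y$, take $d+1$ independent infinite *stacks* of i.i.d. $\mathrm{Ber}(p)$ coins, labelled $0,\dots,d$. For $i=1,\dots,T$ in turn, let $X_i$ be the first unused coin in stack $V_i$. Given $Y$, the $X_i$ are distinct coins in fixed positions, so they are i.i.d. $\mathrm{Ber}(p)$. The pair $(X,Y)$ therefore has the required law.

Let $R_v(n)$ be the number of ones among the first $n$ coins of stack $v$, minus its mean $pn$. The bins of weight $v$ contain $R_v(N_v)+pN_v$ events of $X$, and each of these events contributes $v$ coincidences. Summing over $v$ and using (2.1) gives
$$
|S_{T,\delta}|=\sum_{v=0}^{d}v\,R_v(N_v)+pd\,n_Y+O(1). \tag{2.2}
$$

### 2.2 Number of coins drawn from each stack

The terms in (2.2) depend on one another only through the numbers $N_v$, which we now replace by constants. Let $\pi_0,\dots,\pi_d$ be the probabilities of the $\mathrm{Bin}(d,q)$ distribution, and set $m_v=\lfloor\pi_vT\rfloor$.

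**Lemma 2.1.** *For each $v$, the quantity $\big(R_v(N_v)-R_v(m_v)\big)/\sqrt T$ tends to $0$ in mean square.*

*Proof.* The number $N_v$ is the sum of the $T$ indicators $\mathbf 1\{V_i=v\}$. All but at most $2\delta$ of them have mean $\pi_v$. Two of them are independent whenever their indices differ by at least $d$, since they then involve disjoint sets of $Y_j$. Thus $\mathbb EN_v=m_v+O(1)$ and $\operatorname{Var}N_v\le 2dT$, and Cauchy–Schwarz gives $\mathbb E|N_v-m_v|=O(\sqrt T)$.

Given $Y$, the difference $R_v(N_v)-R_v(m_v)$ is, up to sign, a sum of $|N_v-m_v|$ independent centred coins of variance $a$. Therefore
$$
\mathbb E\Big[\big(R_v(N_v)-R_v(m_v)\big)^2\Big]=a\,\mathbb E|N_v-m_v|=O(\sqrt T)=o(T).\qquad\blacksquare
$$

### 2.3 Central limit theorem for the number of coincidences

We write $\Rightarrow$ for convergence in distribution and read $\mathcal N(0,0)$ as the point mass at $0$. The de Moivre–Laplace theorem [5, Chapter VII] states that if $B_T\sim\mathrm{Bin}(k_T,r)$, with $r$ fixed and $k_T/T\to c<\infty$, then
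$$
\frac{B_T-rk_T}{\sqrt T}\Rightarrow\mathcal N\big(0,\,c\,r(1-r)\big). \tag{2.3}
$$
(When $c\,r(1-r)=0$, this holds because the variance of the left side tends to $0$.)

**Theorem 2.2** ([9, Theorem 2.2]). *For every fixed integer $\delta\ge0$ and all $p,q\in[0,1]$,*
$$
\frac{|S_{T,\delta}|-\mathbb E|S_{T,\delta}|}{\sqrt T}\Rightarrow\mathcal N(0,\sigma_\delta^2),
$$
*where*
$$
\sigma_\delta^2=(2\delta+1)\,pq(1-pq)+2\delta(2\delta+1)\,pq\big(q(1-p)+p(1-q)\big). \tag{2.4}
$$

*Proof.* By (2.1), (2.2) and Lemma 2.1,
$$
\frac{|S_{T,\delta}|-\mathbb E|S_{T,\delta}|}{\sqrt T}
=\sum_{v=0}^{d}v\,\frac{R_v(m_v)}{\sqrt T}+pd\,\frac{n_Y-qT}{\sqrt T}+\varepsilon_T,
$$
where $\varepsilon_T\to0$ in probability and so does not affect the limit.

The variables $R_0(m_0),\dots,R_d(m_d)$ and $n_Y-qT$ are centred binomials. They are independent, because they are functions of the separate stacks and of $Y$ respectively. By (2.3), after division by $\sqrt T$ they converge jointly to independent centred normal variables with variances $a\pi_0,\dots,a\pi_d$ and $b$. The linear combination above therefore converges to a centred normal variable. Since $\sum_v v^2\pi_v=db+d^2q^2$, its variance is
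$$
a\sum_{v}v^2\pi_v+p^2d^2b=d\,ab+d^2(aq^2+bp^2). \tag{2.5}
$$
This equals (2.4), because $d^2=d+2\delta d$ and $ab+aq^2+bp^2=pq(1-pq)$. $\blacksquare$

## 3 Results

### 3.1 Normal convergence with estimated rates

In practice the rates are replaced by $\hat p=n_X/T$ and $\hat q=n_Y/T$. The mean is then estimated by $A_{T,\delta}\,\hat p\hat q$, where $A_{T,\delta}=dT+O(1)$ is the number of pairs $(i,j)\in\{1,\dots,T\}^2$ with $|i-j|\le\delta$. For repeated trials of Poisson processes, such a substitution is known to change the limiting variance; see Chevallier and Laloë [4, Theorem 3.2] and the earlier work cited there. In the present model the change can be read from (2.2).

**Corollary 3.1.** *Under the assumptions of Theorem 2.2,*
$$
\frac{|S_{T,\delta}|-A_{T,\delta}\,\hat p\hat q}{\sqrt T}\Rightarrow\mathcal N(0,\,d\,ab).
$$

*Proof.* We have $A_{T,\delta}\,\hat p\hat q=d\hat q\,n_X+O(1)$ and $n_X=pT+\sum_vR_v(N_v)$. On subtracting the estimated mean from (2.2), the term $pd\,n_Y$ cancels and we are left with
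$$
|S_{T,\delta}|-A_{T,\delta}\,\hat p\hat q=\sum_{v=0}^d(v-d\hat q)\,R_v(N_v)+O(1).
$$
By Lemma 2.1 and (2.3), the variables $R_v(N_v)/\sqrt T$ converge jointly to independent $\mathcal N(0,a\pi_v)$ variables. Also $\hat q\to q$ in probability. By Slutsky's lemma the limit is centred normal, with variance $a\sum_v(v-dq)^2\pi_v=d\,ab$. $\blacksquare$

### 3.2 Application to the Z-score

Suppose that $0<p,q<1$. The Z-score in [9, equation (3.5)] uses the estimated rates both in the mean and in the denominator $\sigma_\delta\sqrt T$. By Corollary 3.1, (2.5) and Slutsky's lemma, it converges to a centred normal law with variance
$$
\frac{d\,ab}{\sigma_\delta^2}=\left(1+\frac{dp}{1-p}+\frac{dq}{1-q}\right)^{-1}<1.
$$
Comparing it with $\mathcal N(0,1)$ thus gives an asymptotically conservative test. A standard normal limit is obtained by using the denominator $\sqrt{dT\,\hat p(1-\hat p)\,\hat q(1-\hat q)}$ instead.

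## 4 Discussion

We have proved the theorem of [9], including its variance formula, for every fixed lag and all rates. The proof uses no mixing theory, blocks, martingales or characteristic functions, and it evaluates no covariance. The dependence between overlapping windows enters only through the crude bound $\operatorname{Var}N_v\le2dT$, and the limiting variance comes from the second moment of a binomial distribution. The one CLT that we quote cannot be avoided: at lag $0$ the count is $\mathrm{Bin}(T,pq)$, so that case of Theorem 2.2 is itself the de Moivre–Laplace theorem.

The argument has two limitations. First, as in [9], the lag is fixed, which keeps the number of stacks bounded. Second, it relies on the count being linear in $X$ once $Y$ is known, so it does not replace the general theorems of [3, 7, 8] for arbitrary dependent sums.
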